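# Causal Discovery under Frequent, State-Triggered Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Detecting a change in a causal mechanism requires the parents of the variable, while learning parents from non-stationary data usually requires the change points. We determine when this circle can be broken. We observe one trajectory of an $n$-variate discrete time series. The mechanism of a component may be replaced every $L$ steps by an arbitrary new one, at unknown times that the system itself may trigger. The goal is to find every parent whose effect is at least $\varepsilon$ for a constant fraction of the time, and no false parent.

The problem has four phases. For $L\lesssim\varepsilon^{-1}\log(1/\varepsilon)$ it is unsolvable with any amount of data. From there up to $L\asymp\varepsilon^{-3/2}$ it is solvable, but the required trajectory length is exponential in $1/(\varepsilon^2L)$. Beyond that point the optimal length is of order $\varepsilon^{-6}L^{-2}\log n$, until it reaches the stationary rate $\varepsilon^{-2}\log n$ at $L\asymp\varepsilon^{-2}$. All three boundaries are sharp up to constants. The algorithm locates no change point and assumes neither faithfulness nor mixing. If the change points are instead scheduled in advance and the series mixes geometrically, spacing of order $\log(1/\varepsilon)$ suffices.

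## 1 INTRODUCTION

A shift in the joint distribution of a time series does not tell us which variable has started to behave differently. Gao et al. (2025) therefore look for changes in **causal mechanisms**. Their first stage learns the union of the parent sets that a variable has over time. Their second stage splits its observations into segments, one for each parent configuration, and searches the segments for a change.

Everything depends on the first stage, and their guarantee for it covers one change point at the midpoint of an infinitely long series. This leaves a basic question: *how often can a mechanism change before its parents can no longer be learned?* Pooling the data can cancel an effect whose sign flips, and can create a dependence where there is no edge. Analyzing each regime separately requires about $\varepsilon^{-2}$ observations per regime to see an effect of size $\varepsilon$.

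There is a further difficulty in medicine, finance and air quality, the applications that motivate the problem. Change points there are often **triggered by the system**. A treatment is replaced because of a patient's readings, and a restriction is imposed because pollution has risen. A variable that triggers changes can look like a parent, and well-timed changes can conceal a true parent.

We answer the question in this setting. Our contributions are as follows.

- We determine the minimax phase diagram in Table 1 (Theorems 4.1 and 4.2). In particular, parents can be learned from polynomially many observations when $\varepsilon^{-3/2}\ll L\ll\varepsilon^{-2}$, although a whole regime then carries vanishing information about an effect of size $\varepsilon$.
- We give an algorithm that attains the upper bounds. It needs no bound on the number of distinct mechanisms, and the other components may change at every step.
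- We show that the barriers disappear for scheduled change points in a mixing system, where logarithmic spacing suffices (Theorem 4.3). This covers the model of Gao et al. (2025) with mechanism probabilities bounded below.

**Table 1.** Trajectory length needed to recover the parents. In the second row $n$ is fixed, and $\tilde\Theta$ hides a factor of at most $\log^2(1/\varepsilon)$.

| Spacing of change points | Optimal length $T$ |
|---|---|
| $L\lesssim\varepsilon^{-1}\log(1/\varepsilon)$ | no length suffices |
| $\varepsilon^{-1}\log(1/\varepsilon)\lesssim L\lesssim\varepsilon^{-3/2}$ | $\exp\tilde\Theta\big(1/(\varepsilon^2L)\big)$ |
| $\varepsilon^{-3/2}\lesssim L\lesssim\varepsilon^{-2}$ | $\Theta(\varepsilon^{-6}L^{-2}\log n)$ |
| $L\gtrsim\varepsilon^{-2}$ | $\Theta(\varepsilon^{-2}\log n)$ |

## 2 RELATED WORK

Many methods estimate regimes together with their graphs (Saggioro et al., 2020; Rahmani and Frossard, 2023; Mameche et al., 2025; Zan et al., 2026). Identifiability is known for periodic mechanisms (Gao et al., 2023) and for classes of Markov switching models (Balsells-Rodas et al., 2024; Hulsman et al., 2026). Hulsman et al. point out that their theory needs the regime to be unaffected by the observations. State-dependent switching is classical in parametric models with a fixed set of regimes (Tong and Lim, 1980; Kim et al., 2008).

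The closest work avoids reconstructing the regimes. Rabel and Runge (2025) advocate this principle for causal discovery and build independence tests around it. Hao et al. (2023) and Liu et al. (2025) estimate a variance and test for autocorrelation under frequent deterministic mean shifts, using quadratic forms that cancel the shifts exactly. Theorem 4.3 is in this spirit. Theorem 4.2 shows that no method can do the same for triggered changes. To our knowledge, no earlier work gives the spacing thresholds or the sample complexity in that case.

Several of our tools are borrowed. Sampling at a fixed parent configuration comes from Gao et al. (2025). The real and complex product martingales go back to Ville (1939) and McLeish (1974). The search over small sets resembles Bresler et al. (2013), and intersecting the accepted sets follows Peters et al. (2016). The lower bounds steer an observer's posterior by randomization, an idea familiar from Aumann and Maschler (1995).

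## 3 RECOVERING PARENTS UNDER TRIGGERED MECHANISM SHIFTS

### 3.1 Preliminaries

We observe $X_t=(X^1_t,\dots,X^n_t)\in[s]^n$ for $1-\tau\le t\le T$, with $n\ge2$. The series is adapted to a filtration $(\mathcal F_t)$, which may contain unobserved variables. A *lagged variable* $(a,k)\in[n]\times[\tau]$ has the value $X^a_{t-k}$ at time $t$. For a set $U$ of lagged variables, $X_t^U$ lists their values. The target is one component, $Y_t=X^j_t$.

**Definition 3.1** (*Triggered Mechanism-Shift SCM*). There are a fixed set $\Pi$ of at most $d$ lagged variables and $\mathcal F_{t-1}$-measurable conditional probability tables $p_t$ such that
$$\Pr(Y_t=y\mid\mathcal F_{t-1})=p_t(y\mid X_t^\Pi).$$
A *change point* is a time $t$ with $p_t\ne p_{t-1}$. Almost surely, any two change points are at least $L$ apart. A *regime* is a maximal interval on which the table is constant.

The set $\Pi$ is the union parent set. Both the time of a change and the new table may depend on the entire past. Deterministic tables give the target mechanism of Gao et al. (2025), with soft or hard changes.

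**Definition 3.2** (*Strong parents*). A parent $v\in\Pi$ is *active* at time $t$ if $|p_t(y\mid z)-p_t(y\mid z')|\ge\varepsilon$ for some $y$ and some $z,z'$ that differ only at $v$. Let $\Pi_\varepsilon$ be the set of parents active at $\pi T$ or more times, where $\pi\in(0,1)$ is fixed. An estimator $\widehat\Pi$ is *$\alpha$-correct* if, for every process in the model,
$$\Pr(\Pi_\varepsilon\subseteq\widehat\Pi\subseteq\Pi)\ge1-\alpha .$$

**Assumptions.** Besides Definition 3.1, we assume only positivity. For every set $J$ of at most $2d$ components and all values $x_J$,
$$\Pr(X^a_t=x_a\text{ for all }a\in J\mid\mathcal F_{t-1})\ge\delta^{|J|}.$$
This holds if the noises are independent and every mechanism probability is at least $\delta$. Constants $c,C$ may depend on $s,d,\tau,\delta,\pi$, and $\varepsilon$ is below a constant depending on the same quantities. We take $\alpha\le1/4$ and write $\kappa=\delta^{2d}$ and $\pi_1=\pi s^{-d-2}$.

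**Definition 3.3** (*Paired segments*). A *comparison* consists of a set $U$ of at most $2d$ lagged variables, two distinct configurations $z,z'$ of $U$, and a value $y$. For a window of $\ell$ consecutive times, put
$$m=\big\lfloor\kappa\lfloor\ell/(\tau+1)\rfloor/4\big\rfloor .$$
Wait until $X^U_t=z$, then until $X_t^U=z'$, then for $z$ again, and so on. At each of these times record $\mathbf 1\{Y_t=y\}$. The window is *complete* if it yields $2m$ records $\xi_1,\dots,\xi_{2m}$. Set
$$D_h=\xi_{2h-1}-\xi_{2h},\qquad G(\zeta)=\prod_{h=1}^m(1+\zeta D_h).$$

Differencing removes the unknown baseline of the mechanism. A change point can separate the two records of at most one pair.

## 4 THE PAIRED-SEGMENT ALGORITHM

**Overview.** Each test below cuts the series into $N=\lfloor T/\ell\rfloor$ consecutive windows and adds up their scores. Incomplete windows score zero. The constant $\gamma$ is small, and $\Gamma$ and $C_0$ are large.

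- **Test 1.** Take $\ell=\lfloor\gamma\varepsilon^2L^2\rfloor$ and the score $\Phi=1-\int_0^1\operatorname{Re}G(i\omega/\sqrt m)\,d\omega$. Reject if the total is at least $\pi_1Nm\varepsilon^2/160$.
- **Test 2.** Take $\ell=\lfloor L/2\rfloor$, $\mu=20/\varepsilon$, $\lambda=2\log\mu/(\varepsilon m)$ and $B=\mu\exp(\lambda^2m)$. The score is $\min(G(\lambda),B)+\min(G(-\lambda),B)$. Reject if the total is at least $6N$.
- **Test 3.** Take $\ell=\lceil\Gamma\varepsilon^{-2}\rceil$ and the score $\mathbf 1\{|\sum_hD_h|\ge\varepsilon m/2\}$. Reject if the total exceeds $\pi_1N/16$.

**Algorithm 1.**

1. Replace $L$ by $\min(L,\lfloor\varepsilon^{-2}\rfloor)$.
2. If $L\ge C_0\varepsilon^{-3/2}$, reject each comparison that Test 1 rejects. Otherwise reject each comparison that Test 2 or Test 3 rejects.
3. Call a set $S$ with $|S|\le d$ *refuted* if some rejected comparison has $U\supseteq S$ and $z_S=z'_S$.
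4. Return the intersection $\widehat\Pi$ of the unrefuted sets, or $\emptyset$ if there are none.

### 4.1 Theoretical Guarantees

Theorem 4.1 gives the upper bounds in Table 1, and Theorem 4.2 gives the lower bounds. All proofs are in the appendices.

**Theorem 4.1.** *Algorithm 1 is $\alpha$-correct in each of the following cases.*

1. *$L\ge C_0\varepsilon^{-3/2}$ and $T\ge C(\varepsilon^{-2}+\varepsilon^{-6}L^{-2})\log(n/\alpha)$.*
2. *$C_0\varepsilon^{-1}\log(1/\varepsilon)\le L<C_0\varepsilon^{-3/2}$ and $T\ge\exp\!\big(C\log^2(1/\varepsilon)/(\varepsilon^2L)\big)\log(n/\alpha)$.*

A union bound over the components recovers the whole union graph with the same order of $T$. Change points of different components may interleave arbitrarily.

**Theorem 4.2.** *Let $s=2$, $d=\tau=1$, $\delta=1/4$, and let $\pi$ be below an absolute constant. Suppose that a $1/4$-correct estimator exists for $(T,L,\varepsilon,n)$. Then:*

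1. *$L>c\,\varepsilon^{-1}\log(1/\varepsilon)$;*
2. *if $L\le c\,\varepsilon^{-3/2}$, then $T\ge\exp\big(c/(\varepsilon^2L)\big)$;*
3. *$T\ge c(\varepsilon^{-2}+\varepsilon^{-6}L^{-2})\log n$.*

Part 1 comes from two processes with exactly the same observed law. One has a strong edge, and the other has no edges.

The exponent $3/2$ reflects two opposing constraints on the window length. A true edge contributes about $\varepsilon^2L$ to Test 1 per regime. One triggered change can erase $\varepsilon\sqrt\ell$ of this by altering the effect, so we need $\sqrt\ell\lesssim\varepsilon L$. One triggered change can also fake $1/\sqrt\ell$ by splitting a pair, so we need $\sqrt\ell\gtrsim1/(\varepsilon^2L)$. Both hold only if $L\gtrsim\varepsilon^{-3/2}$. Theorem 4.2 shows that this obstruction applies to every method.

The last result shows how much easier scheduled changes are.

**Theorem 4.3.** *Suppose that the tables $p_t$ are deterministic. Let $g>\tau$ be an integer such that, almost surely,*
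$$|\Pr(X^U_t=z\mid\mathcal F_{t-g})-\Pr(X^U_t=z)|\le c\,\varepsilon^4$$
*for all $|U|\le2d$, all $z$ and all $t>g$. If $L\ge Cg$ and $T\ge Cg\,\varepsilon^{-8}\log(gn/\alpha)$, then an $\alpha$-correct estimator exists.*

In the model of Gao et al. (2025) with probabilities at least $\delta$, Doeblin's condition gives $g=O(\log(1/\varepsilon))$, with a constant depending on $n$, $\tau$ and $\delta$.

### 4.2 Computational Complexity Analysis

There are $O((n\tau)^{2d})$ comparisons, and the pairs for each are collected in one pass. Tests 2 and 3 then take $O(T)$ arithmetic operations. Test 1 integrates a polynomial of degree at most $m$ in each window, which takes $O(T\ell)$ operations in total. No step searches over segmentations.

## 5 CONCLUSION

Causal parents can be learned long before individual regimes can be analyzed, even when the system chooses its own change points. This supports running discovery before detection. The spacing must be of order $\varepsilon^{-1}\log(1/\varepsilon)$ for identification, $\varepsilon^{-3/2}$ for polynomial sample complexity, and $\varepsilon^{-2}$ for the stationary rate. Limitations are listed in Appendix D.

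# Supplementary Materials

**Appendix Outline.** Appendices A, B and C prove Theorems 4.1, 4.2 and 4.3. Appendix D discusses limitations.

## A Proof of Theorem 4.1

### A.1 Reduction to One Comparison

Fix a comparison with $U\supseteq\Pi$. Its *effect* is $\theta_t=p_t(y\mid z_\Pi)-p_t(y\mid z'_\Pi)$. Call a time or a regime *active* if $|\theta_t|\ge\varepsilon$ there. Let $\mathcal E$ be the event that at least $\pi_1T$ times are active. Put
$$\beta=\frac{\alpha}{2(n\tau+1)^{2d}s^{4d+1}},$$
so that $\log(1/\beta)\asymp\log(n/\alpha)$. We will prove two properties.

- **(V)** If $\theta_t\equiv0$, the comparison is rejected with probability at most $\beta$.
- **(P)** The probability that $\mathcal E$ holds and the comparison is not rejected is at most $\beta$.

These imply the theorem. By a union bound, with probability at least $1-\alpha$ neither error occurs for any comparison with $U\supseteq\Pi$.

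Every comparison that could refute $S=\Pi$ has zero effect. So $\Pi$ is unrefuted, and $\widehat\Pi\subseteq\Pi$.

Now let $v\in\Pi_\varepsilon$, and let $S$ omit $v$. By pigeonhole, one triple $(z,z',y)$ witnesses the activity of $v$ at $\pi_1T$ or more times. Extend $z$ and $z'$ by the same values to $U=S\cup\Pi$. This comparison satisfies $\mathcal E$, so it is rejected and refutes $S$. Hence $v\in\widehat\Pi$.

### A.2 One Window

Consider the window $r+1,\dots,r+\ell$, and write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$.

**Lemma A.1.** *Given $\mathcal F_r$, the window is incomplete with probability at most $\exp(-m/2)$.*

*Proof.* Divide the window into slots of length $\tau+1$. Given the past before a slot, positivity and the chain rule show that the awaited configuration appears at the slot's last time with probability at least $\kappa$. In that case the slot yields a record. So the number of available records dominates a binomial variable with mean at least $4m$. Apply Chernoff's bound. ∎

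For the analysis only, fill an incomplete window with auxiliary draws from its last table. Whether $Y_t$ is recorded is decided by $\mathcal F_{t-1}$. Hence each $\xi_u$, given everything revealed before it, is Bernoulli with the mean $q_u$ prescribed by the table in force. If $\mathcal G_h$ is the information available after pair $h$, then
$$\mathbb E[D_h\mid\mathcal G_{h-1}]=\mathbb E[q_{2h-1}-q_{2h}\mid\mathcal G_{h-1}].\tag{1}$$

Suppose that $\ell\le L$. The table then changes at most once within the window. Let $K$ indicate that it does, and put $\theta=\theta_{r+1}$ and $\theta'=\theta_{r+\ell}$.

Let $p^{(h)}$ be the table used for $\xi_{2h}$, with $p^{(0)}=p_{r+1}$. Let $\theta^{(h)}$ be its effect, and put $K_h=\mathbf 1\{p^{(h)}\ne p^{(h-1)}\}$. Then $\sum_hK_h\le K$, and $K_h=0$ implies $q_{2h-1}-q_{2h}=\theta^{(h-1)}$. Finally, put $\psi(x)=\min(1,\sqrt m\,|x|)$.

**Lemma A.2.** *For $\ell\le L$, $\omega\in[0,1]$ and $\zeta=i\omega/\sqrt m$,*
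$$|\mathbb E_rG(\zeta)-(1+\zeta\theta)^m|\le\mathbb E_rR,\qquad R=4K\big(m^{-1/2}+\psi(\theta)+\psi(\theta')\big).$$

*Proof.* Let $G_h$ be the product of the first $h$ factors of $G(\zeta)$, and put $V_h=G_h(1+\zeta\theta^{(h)})^{m-h}$. Then $V_0=(1+\zeta\theta)^m$ and $V_m=G(\zeta)$. Moreover,
$$V_h-V_{h-1}=G_{h-1}(1+\zeta\theta^{(h-1)})^{m-h}\,\zeta\,(D_h-\theta^{(h-1)})+G_h\big[(1+\zeta\theta^{(h)})^{m-h}-(1+\zeta\theta^{(h-1)})^{m-h}\big].$$
Any product of at most $m$ factors $1+\zeta x$ with $x\in[-1,1]$ has modulus at most $(1+1/m)^{m/2}<2$.

By (1), the mean of the first term has modulus at most $4m^{-1/2}\mathbb E_rK_h$. The second term vanishes unless $K_h=1$. In that case its modulus is at most $2\min(2,\sqrt m\,|\theta-\theta'|)\le4(\psi(\theta)+\psi(\theta'))$. Sum over $h$. ∎

**Lemma A.3.** *For $m$ above an absolute constant and $|\theta|\le1$,*
$$1-\int_0^1\operatorname{Re}(1+i\omega\theta/\sqrt m)^m\,d\omega\ge\psi(\theta)^2/20.$$

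*Proof.* Put $x=\sqrt m\,|\theta|$. The left side equals
$$\sum_{k\ge1}(-1)^{k+1}\binom m{2k}\frac{(x/m)^{2k}}{2k+1}.$$
For $x\le1$ the terms decrease in absolute value, so the sum is at least $x^2(1/12-1/120)$. For $1\le x\le4$ it converges uniformly to $1-\sin x/x\ge0.15$ as $m\to\infty$. For $x\ge4$, direct integration bounds the modulus of the integral by $(1+1/m)^{(m+1)/2}/x\le1/2$. ∎

### A.3 The Polynomial Phase

Here $C_0\varepsilon^{-3/2}\le L\le\varepsilon^{-2}$. Thus $\ell\le\gamma L$, $m\asymp\ell\gtrsim1/\varepsilon$ and $m\varepsilon^2\le1$. Also $T\ge CL$ and $Nm\varepsilon^2\asymp T\varepsilon^2$.

Since $|\Phi|\le3$, Lemmas A.1–A.3 give
$$\mathbb E_r[\Phi+R]\ge\psi(\theta)^2/20-3\exp(-m/2).$$
When $\theta_t\equiv0$, they also give $\mathbb E_r[\Phi-4Km^{-1/2}]\le3\exp(-m/2)$.

The variables in brackets are bounded. By Azuma's inequality, their sums over windows differ from the sums of their conditional means by at most $C\sqrt{N\log(1/\beta)}$, except with probability $\beta$.

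We next bound $\sum R$ along every path. There are at most $2T/L$ change points. A regime with effect $\vartheta$ contributes at most $8\psi(\vartheta)$ to $\sum R$ through its two ends, and
$$8\psi(\vartheta)\le\frac{L}{80\ell}\psi(\vartheta)^2+\frac{1280\,\ell}{L}.$$
Every regime in $[1,N\ell]$ other than the first and last contains at least $L/(2\ell)$ window starts. Therefore, with sums taken over windows,
$$\sum R\le\frac1{40}\sum\psi(\theta)^2+C\frac TL\Big(m^{-1/2}+\frac\ell L\Big)+C.$$

On $\mathcal E$, at least $\pi_1T/\ell-2T/L-1\ge\pi_1N/2$ windows start at an active time. So $\sum\psi(\theta)^2\ge\pi_1Nm\varepsilon^2/2$.

Outside the exceptional event, we conclude that $\sum\Phi\le\mathrm{Err}$ when $\theta_t\equiv0$, and that $\sum\Phi\ge\pi_1Nm\varepsilon^2/80-\mathrm{Err}$ on $\mathcal E$. Here
$$\mathrm{Err}=C\Big(\frac{T\ell}{L^2}+\frac{T}{L\sqrt m}+1+N\exp(-m/2)+\sqrt{N\log(1/\beta)}\Big).$$
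After division by $T\varepsilon^2$, the five terms are of order at most
$$\gamma,\qquad\frac1{\sqrt\gamma\,\varepsilon^3L^2},\qquad\frac1{T\varepsilon^2},\qquad\frac{\exp(-m/2)}{m\varepsilon^2},\qquad\sqrt{\frac{\log(1/\beta)}{\gamma T\varepsilon^6L^2}}.$$
Choose $\gamma$ small, then $C_0$ large, then the constant in the bound on $T$ large. For small $\varepsilon$ this gives $\mathrm{Err}<\pi_1Nm\varepsilon^2/160$, which proves (V) and (P).

### A.4 The Exponential Phase

Subscripts 2 and 3 refer to the two tests. Each use of Azuma's inequality below is at level $\beta/2$.

**Test 3.** Call a window *noisy* if it is incomplete or if $|\sum_u(-1)^u(\xi_u-q_u)|\ge\varepsilon m_3/4$. Its conditional probability of being noisy is at most
$$\exp(-m_3/2)+2\exp(-\varepsilon^2m_3/16)\le\pi_1/32$$
for large $\Gamma$. By Azuma's inequality, at most $\pi_1N_3/16$ windows are noisy.

Suppose that $\theta_t\equiv0$. Only pairs split by a change have $q_{2h-1}\ne q_{2h}$. A window has at most $\ell_3/L+1\le\varepsilon m_3/4$ such pairs, because $\varepsilon L$ is large. So only noisy windows score, and Test 3 does not reject.

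On the other hand, a window inside an active regime scores unless it is noisy. Suppose that active regimes of length at least $4\ell_3$ cover $\pi_1T/2$ or more times. They then contain at least $\pi_1N_3/4$ windows, and Test 3 rejects.

In the remaining case of $\mathcal E$, there are at least $\pi_1T/(8\ell_3)$ active regimes. Test 2 handles this case.

**Test 2, validity.** The lower bound on $L$ gives $\lambda\le1/4$. If $\theta_t\equiv0$, then (1) gives
$$\mathbb E\big[(1\pm\lambda D_h)(2/3)^{K_h}\mid\mathcal G_{h-1}\big]\le1+\Big(\lambda-\frac{1-\lambda}3\Big)\mathbb E[K_h\mid\mathcal G_{h-1}]\le1.$$
Since $\sum_hK_h\le1$, it follows that $\mathbb E_rG(\pm\lambda)\le3/2$. So each score has conditional mean at most 3.

**Test 2, power.** Call a window *locked* if a change point lies in $(r+1-\ell_2,\,r+1]$. This event is $\mathcal F_r$-measurable, and the spacing condition forbids any further change in the window. Every regime other than the first and last contains a locked window. Thus, in the remaining case of $\mathcal E$, at least $\pi_1T/(8\ell_3)-2\ge\varepsilon N_2$ windows are locked and active.

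In such a window the $D_h$ are conditionally IID with mean $\theta$. By symmetry, assume $\theta\ge\varepsilon$. Then $G=G(\lambda)$ satisfies
$$\mu':=\mathbb E_rG=(1+\lambda\theta)^{m_2}\ge\mu,\qquad\mathbb E_rG^2\le\mu'^2\exp(\lambda^2m_2).$$
Apply $\min(x,B)\ge x-x^2/(4B)$ to $x=G\mu/\mu'\le G$. This gives $\mathbb E_r\min(G,B)\ge3\mu/4$. Incompleteness costs at most $B\exp(-m_2/2)\le\mu/4$.

All scores are nonnegative, so their conditional means sum to at least $\varepsilon N_2\mu/2=10N_2$.

The scores lie in $[0,2B]$. Azuma's inequality therefore separates $3N_2$ and $10N_2$ from the threshold $6N_2$ once $N_2\ge CB^2\log(2/\beta)$. Since $\log B\le C\log^2(1/\varepsilon)/(\varepsilon^2L)$, the assumed length $T$ suffices for both tests. This proves (V) and (P). ∎

## B Proof of Theorem 4.2

Use the alphabet $\{\pm1\}$. All components other than $Y$ are IID fair signs. The candidate parent is $W_t=X^v_{t-1}$, and $x_t=W_tY_t$. Let $P_0$, with expectation $\mathbb E_0$, be the law under which $Y$ is also IID and fair. We may enlarge $L$ in a construction, since this only restricts the model.

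**A baseline bound.** Suppose that for each of the $n-1$ candidates $v$ we have a process $P_v$ with $\Pi=\{v\}$ and $P_v(v\in\Pi_\varepsilon)\ge0.99$. A $1/4$-correct estimator returns $\{v\}$ with $P_v$-probability at least $0.74$. For some $v$, it does so with $P_0$-probability at most $1/(4(n-1))$. Data processing gives
$$\max_v\mathrm{KL}(P_v\|P_0)\ge c\log n.\tag{2}$$
The stationary process with $\mathbb E[Y_t\mid\mathcal F_{t-1}]=\varepsilon W_t$ has divergence at most $T\varepsilon^2$. Hence
$$T\ge c\,\varepsilon^{-2}\log n.\tag{3}$$

### B.1 Mass Schemes

We use five mechanisms. They are named by the conditional mean of $Y_t$:

- *idle*, with mean $0$;
- *on$\pm$*, with mean $\pm\varepsilon W_t$;
- *offset$\pm$*, with mean $\pm1/2$.

All satisfy positivity, and the two on mechanisms make $v$ active.

A *scheme* starts with idle mass 1. Between observations it may move mass between mechanisms, or *retire* mass with a mark in $\{0,+1,-1\}$. These moves may depend on all observations so far, including $W_t$ before $Y_t$ is drawn. When $Y_t$ is observed, unretired mass with conditional mean $a$ is multiplied by $1+aY_t$. Portions of mass may carry labels, such as the time of their last move.

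A scheme defines a process. A hidden particle makes each move with probability equal to the fraction of mass moved, and $Y_t$ is drawn from the particle's mechanism. By induction, the mass at a label is the density, relative to $P_0$, of the observed history jointly with the particle having that label.

When the particle retires with mark $\sigma$, it spends $L$ steps at mean $\sigma/2$ and then $L$ steps idle. This ends an *episode*, and an independent episode begins. In all our schemes, mass that is switched on stays on for at least $L$ steps and leaves only by retiring with mark 0. Offset mass retires with its own sign as the mark. So Definition 3.1 holds.

Let $g_t$ be the on$+$ mass minus the on$-$ mass just before $Y_t$ is drawn. To *pad* a scheme, retire after each observation the additional idle mass
$$b_t=2\varepsilon|g_t|+\varepsilon g_tW_tY_t\in[0,\,3\varepsilon|g_t|],$$
with mark $\operatorname{sign}(g_tW_t)$.

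**Lemma B.1** (*Edge-free twin*). *Consider a padded scheme that otherwise uses only idle mass, on mass and the mark 0. Suppose that idle mass $3\varepsilon|g_t|$ is always available for padding. Then some scheme using only idle and offset mass has the same observed law.*

*Proof.* We maintain that the twin's idle mass equals the total unretired mass $M$ of the given scheme.

Before $Y_t$, the twin moves mass $2\varepsilon|g_t|\le M$ to the offset mechanism with sign $\sigma=\operatorname{sign}(g_tW_t)$. After $Y_t$, this mass equals
$$2\varepsilon|g_t|(1+\sigma Y_t/2)=b_t,$$
and the twin retires it with mark $\sigma$. The twin keeps mass $M-2\varepsilon|g_t|$. The given scheme keeps $M+\varepsilon g_tW_tY_t-b_t$, which is the same amount.

The twin also copies every retirement with mark 0. The retired masses therefore agree for every history and every mark, so the episodes have the same law. ∎

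The twin has $\Pi=\emptyset$. Suppose that $v$ is strong in the given process with probability at least $0.99$. A $1/4$-correct estimator then forces the two observed laws to be at total variation distance at least $0.49$.

We will use the following consequence of Chebyshev's inequality. Suppose that episode lengths have second moment at most $CH^2$, and that each episode is on for at least $H$ steps with probability at least $1/8$. Then, for $T\ge CH$, a constant fraction of all times is active with probability at least $0.99$. This fixes the absolute bound on $\pi$. By (3), the condition $T\ge CH$ holds automatically whenever $H\le c\,\varepsilon^{-2}$.

### B.2 Non-Identifiability

It suffices to treat $L=\lfloor\varepsilon^{-1}\log(1/\varepsilon)/8\rfloor$. Put $H=\lfloor\varepsilon^{-5/4}\rfloor$.

Reserve half of the initial mass for padding. At each time $t\le H$, move mass $1/(4H)$ from the other half into each on mechanism. After time $2H$, retire everything.

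There is one exception. If $\sum_{u\le t}3\varepsilon|g_u|$ is about to exceed $1/4$, *abort* before drawing $Y_t$. After an abort, switch nothing more on, and retire each portion of on mass as soon as it has been on for $L$ steps.

After an abort, on mass remains for at most $L$ steps. Its total is at most $L(1+\varepsilon)^L/(2H)$. The further padding therefore needs at most
$$\frac{3\varepsilon L^2\exp(\varepsilon L)}{2H}=O\big(\varepsilon^{1/8}\log^2(1/\varepsilon)\big)\le\frac14 .$$
So the reserve suffices on **every** path, and Lemma B.1 gives an edge-free twin with exactly the same law.

It remains to check that the edge is strong. Consider the scheme without the abort rule. For a run of $h\le2H$ observations, the products $\Lambda^\pm=\prod(1\pm\varepsilon x_u)$ satisfy
$$\mathbb E_0(\Lambda^+-\Lambda^-)^2=2\big[(1+\varepsilon^2)^h-(1-\varepsilon^2)^h\big]\le5\varepsilon^2h.$$
Thus $\mathbb E_0|g_t|\le\varepsilon\sqrt H$. By Markov's inequality, an abort has $P_0$-probability at most $24\varepsilon^2H^{3/2}\le24\varepsilon^{1/8}$.

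Without the abort rule, the on mass at time $2H$ has $P_0$-mean $1/2$ and second moment at most 1. By Cauchy–Schwarz, paths with no abort contribute at least $1/4$ to this mean. Hence an episode is on for at least $H$ steps with probability at least $1/4$. Its length is at most $4H$. This proves part 1.

### B.3 A Self-Balancing Edge

By part 1 we may assume $L\ge1/\varepsilon$. Put $\eta=1/100$. Suppose that $\ell$ divides $L$ and that
$$\varepsilon^2L\le\eta,\qquad4\varepsilon L\le\eta\sqrt\ell.\tag{4}$$
Divide time into *stages* of length $L$, and stages into *blocks* of length $\ell$. Assign idle mass $2^{-j}$ to stage $j\ge1$. Whatever remains of it retires when that stage ends.

Stage $j$ starts with mass $a_j$ in each on mechanism. We take $a_1=1/16$, drawn from the idle mass of stage 1. The rules are as follows.

1. At the end of each block, top up the smaller on mass from the stage's idle mass until the two are equal.
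2. At the end of the stage, call mass *young* if it stems from this stage's top-ups. Let $a_{j+1}$ be the larger of the two young masses. Retire old on mass until each on mechanism holds $a_{j+1}$.
3. Let $Z$ be the sum, over the blocks of the stage so far, of the largest absolute partial sum of $x$ within the block. If $\varepsilon Z>\eta$, abort. Retire all idle mass at once, and retire all on mass $L$ steps later.

Rule 2 is feasible because the two totals are equal. The mass it retires has been on for at least $L$ steps.

**Lemma B.2.** *Put $q=\exp(-\eta^2/(8\varepsilon^2L))$.*

1. *We have $a_j\le4^{-j-1}$. Until an abort, $|g_t|\le3a_j\varepsilon|S_t|$ in stage $j$, where $S_t$ is the sum of the earlier values of $x$ in the current block.*
2. *The idle mass of each stage covers its top-ups. If $\varepsilon\ell\le1$, it also covers padding until an abort.*
3. *The particle is unretired at an abort with probability at most $Cq$.*
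4. *Episode lengths have second moment at most $CL^2$. An episode is on for at least $L$ steps with probability at least $1/8$.*

*Proof.* A run of $h\le L$ observations whose values of $x$ sum to $S$ multiplies the on$\pm$ mass by
$$(1-\varepsilon^2)^{h/2}\exp(\pm S\operatorname{artanh}\varepsilon).$$
The first factor lies in $[\exp(-\eta),1]$. Up to and including an abort, $\varepsilon Z\le2\eta$. So each on mass is at most $a_j\exp(3\eta)$, and each old on mass at the end of the stage is at least $a_j\exp(-3\eta)$. It follows that $a_{j+1}\le2a_j\sinh(3\eta)\le a_j/4$. The two on masses are equal at the start of each block, so the displayed formula also gives the bound on $g_t$.

The top-ups in a stage total at most $3a_j\varepsilon Z\le a_j$. Padding needs at most $9a_j\varepsilon^2\ell Z\le a_j$ when $\varepsilon\ell\le1$. Together with the initial $2a_1$, these amounts fit within $2^{-j}$.

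Under $P_0$, Doob's inequality and (4) give $\mathbb E_0Z\le2L/\sqrt\ell\le\eta/(2\varepsilon)$ for a full stage. Changing one sign changes $Z$ by at most 2. By McDiarmid's inequality, a given stage aborts with $P_0$-probability at most $q$. The unretired mass at such an abort is at most $C2^{-j}$. Summing over $j$ proves the third claim.

After an abort, the on mass is a $P_0$-martingale for $L$ steps and then retires. So the particle reaches stage $j$ unretired with probability at most $C2^{-j}$, which bounds the second moment. Finally, the initial on mass is $2a_1=1/8$. ∎

### B.4 The Exponential Lower Bound

Take $\ell=\lfloor1/\varepsilon\rfloor$, and round $L$ up to a multiple of $\ell$. This at most doubles $L$. Condition (4) holds when $L\le c\,\varepsilon^{-3/2}$.

Pad the scheme of Section B.3 until an abort. Construct the twin of Lemma B.1 up to that time, and let it retire everything at an abort. The two episode laws agree on all outcomes in which the particle retires before an abort. By Lemma B.2, their total variation distance is at most $Cq$.

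At most $T$ episodes are observed, so the two processes are within distance $CTq$. The edge is strong with probability at least $0.99$, by Lemma B.2(4). Hence $CTq\ge0.49$. Since $1/(\varepsilon^2L)$ is large, this proves part 2.

### B.5 The Polynomial Lower Bound

If $L\ge c\,\varepsilon^{-2}$, part 3 follows from (3). Otherwise take $\ell=\lceil(8\varepsilon L/\eta)^2\rceil\le L$, and round $L$ up to a multiple of $\ell$. Then (4) holds. Let $P_v$ be the process of Section B.3, without padding.

By the chain rule,
$$\mathrm{KL}(P_v\|P_0)\le\sum_{t\le T}\mathbb E\,r_t^2,$$
where $r_t$ is the conditional mean of $Y_t$ given the observed past. By Jensen's inequality, we may also condition on the past retirement times.

With this conditioning, $r_t=0$ from a retirement to the end of the episode. Before retirement, $|r_t|=\varepsilon|g_t|/M_t$, where $M_t$ is the unretired mass. One episode therefore contributes $\sum_t\mathbb E_0[\varepsilon^2g_t^2/M_t]$, with terms where $M_t=0$ omitted.

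Before an abort in stage $j$, we have $M_t\ge2^{-j}$ and $\mathbb E_0S_t^2\le\ell$. By Lemma B.2(1), these times contribute at most $CL\varepsilon^4\ell$ in total. After an abort we use $g_t^2/M_t\le M_t$, and these times contribute at most $C\varepsilon^2Lq$.

At most $2T/L$ episodes start by time $T$. Also $q\le C(\varepsilon^2L)^2$. Hence
$$\mathrm{KL}(P_v\|P_0)\le CT(\varepsilon^4\ell+\varepsilon^2q)\le CT\varepsilon^6L^2 .$$
Together with (2) and (3), this proves part 3. ∎

## C Proof of Theorem 4.3

By Section A.1, it suffices to construct a test with properties (V) and (P).

Fix a pattern $(z_1,\dots,z_k)\in\{z,z'\}^k$ with $k\le8$, and a multi-affine polynomial $F$. For $1\le t\le T-8g$, put $\xi_u=\mathbf 1\{Y_{t+ug}=y\}$ and
$$\widehat F_t=F(\xi_1,\dots,\xi_k)\prod_{u\le k}\mathbf 1\{X^U_{t+ug}=z_u\}.$$
Conditioning successively gives
$$\mathbb E[\widehat F_t\mid\mathcal F_t]=w_tF(q_1,\dots,q_k)+O(c\,\varepsilon^4).$$
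Here $q_u$ is the probability of $y$ under the table $p_{t+ug}$ at $z_u$, and $w_t=\prod_u\Pr(X^U_{t+ug}=z_u)\in[\kappa^8,1]$.

Apply Azuma's inequality in each residue class of $t$ modulo $8g$. Except with probability $\beta/5$, the sum $\sum_t\widehat F_t$ is within $O(c\,\varepsilon^4T)$ of $\sum_tw_tF(q)$.

We use five polynomials. The first is
$$F_0=(q_1-q_2)(q_3-q_4),\qquad\text{with pattern }(z,z',z,z').$$
The other four multiply $F_0$ by a factor $J=(q_1-q_3)(q_2-q_4)$ on four further positions. The positions of $J$ come either before or after those of $F_0$, and their pattern is either all $z$ or all $z'$. Let $\Sigma_0$ be $\sum_tw_tF(q)$ for the first polynomial. Let $\Sigma_1$ be the total of this sum over the other four.

Each span of positions contains at most one change. If $\theta_t\equiv0$, one factor of $F_0$ therefore vanishes, and $\Sigma_0=\Sigma_1=0$.

In general, $J$ equals the squared jump if the change falls between its second and third positions. Otherwise $J=0$. So every term of $\Sigma_1$ is nonnegative.

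For a change point $a$, let $b_a$ be the larger of the absolute jumps at $z$ and $z'$. Let $\theta_a^-$ and $\theta_a^+$ be the effects before and after it. Omit the at most two change points within $16g$ of an end of the series. Then
$$\Sigma_1\ge\kappa^8g\sum_ab_a^2\big((\theta_a^-)^2+(\theta_a^+)^2\big).$$

When its span has no change, $F_0$ is the squared effect. When its span contains $a$, checking the three possible positions gives $F_0\ge-2b_a(|\theta_a^-|+|\theta_a^+|)$. This happens for at most $3g$ values of $t$.

On $\mathcal E$, at least $\pi_1T/2$ spans are active and free of changes. There are at most $2T/L$ change points, so Cauchy–Schwarz gives
$$\Sigma_0\ge\tfrac12\kappa^8\pi_1\varepsilon^2T-C\sqrt{T\Sigma_1}-Cg.$$
Hence $\max(\Sigma_0,\Sigma_1)\ge c'\varepsilon^4T$, where $c'$ does not depend on $c$. Reject when either empirical sum exceeds $c'\varepsilon^4T/2$. For small $c$, both (V) and (P) follow. ∎

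## D Limitations

**Remaining gaps.** In the second phase, the bounds on $\log T$ differ by a factor of $\log^2(1/\varepsilon)$. Theorem 4.3 is not claimed to be optimal.

**Constants.** The rates are sharp in $\varepsilon$, $L$ and $n$ in the two polynomial phases. The constants grow exponentially with the in-degree $d$, and the algorithm takes $\varepsilon$, $\pi$, $\delta$ and a lower bound on $L$ as inputs.

**Triggers.** The lower bounds use randomized triggers that remember a long history. More restricted triggers may allow shorter regimes.

**Scope.** The results concern finite alphabets and lagged edges. They are theoretical, and we report no experiments.
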